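\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\CA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Fluctuations of Gaussian elliptic matrices]
{Fluctuations of Gaussian Elliptic Matrices\\ by One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorems of Wu and Yin on
Gaussian elliptic matrices: the closed formulas for the limiting covariances
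of traces of three families of words, and the asymptotic second-order freeness
of independent matrices (real second-order freeness for real matrices).
One integration by parts shows that the joint moments of traces of cyclic Wick
products obey the Gaussian moment recursion up to $O(1/N)$. The theorems are
read off from this recursion, for complex and real matrices together, without
a genus expansion or annular partitions.
\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec:intro}

\subsection{Gaussian elliptic matrices}

In Girko's elliptic model \cite{Girko}, each entry of a random matrix is
correlated with its mirror image across the diagonal. We consider the two
Gaussian versions of the model. Throughout, $\gamma\in[-1,1]$.

\begin{definition}\label{def:complex}
A \emph{complex Gaussian elliptic matrix} with parameter $\gamma$ is an
$N\times N$ matrix $X$ whose entries have centered, jointly Gaussian real and
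imaginary parts, with
\[
N\,\E[X_{kl}X_{mn}]=\gamma\,\delta_{kn}\delta_{lm},\qquad
N\,\E[X_{kl}\overline{X_{mn}}]=\delta_{km}\delta_{ln}.
\]
\end{definition}

\begin{definition}\label{def:real}
A \emph{real Gaussian elliptic matrix} with parameter $\gamma$ is an
$N\times N$ matrix $X$ whose entries are real, centered and jointly Gaussian,
with
\[
N\,\E[X_{kl}X_{mn}]=\gamma\,\delta_{kn}\delta_{lm}+\delta_{km}\delta_{ln}.
\]
\end{definition}

These are the matrices of \cite[Definitions~1.1 and~1.2]{WuYin}, already
divided by $\sqrt N$. The value $\gamma=1$ gives the GUE and the GOE, and
$\gamma=0$ gives the Ginibre ensembles. We write $\tr=\Tr/N$, and $\kappa_r$
for the $r$-th classical cumulant. In particular
$\kappa_2(\xi,\eta)=\E[\xi\eta]-\E\xi\,\E\eta$.

\subsection{Main results}

Adhikari and Bose \cite{AdhikariBose} found the limiting $*$-moments of
elliptic matrices and proved their asymptotic freeness. Wu and Yin
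\cite[Theorems~1.5, 1.7 and~1.8]{WuYin} proved the following three theorems on
the fluctuations. Our purpose is to give a simpler proof of all three.

\medskip
\noindent\textbf{Convention.}
The symbol $\sum'_a$ denotes the sum over $1\le a\le\min\{p,q\}$ with
$a\equiv p\equiv q\pmod 2$, and $0^0=1$.

\begin{theorem}\label{thm:complex}
If $X$ is a complex Gaussian elliptic matrix with parameter $\gamma$, then for
all integers $p,q\ge1$,
\begin{align}
\lim_{N\to\infty}\kappa_2(\Tr X^p,\Tr X^q)
&=\sideset{}{'}\sum_a a\,\gamma^{\frac{p+q}2}
\binom p{\frac{p-a}2}\binom q{\frac{q-a}2},\\
\lim_{N\to\infty}\kappa_2(\Tr X^p,\Tr (X^*)^q)
&=\sideset{}{'}\sum_a a\,\gamma^{\frac{p+q}2-a}
\binom p{\frac{p-a}2}\binom q{\frac{q-a}2},\label{eq:adjoint}\\
\lim_{N\to\infty}\kappa_2(\Tr (XX^*)^p,\Tr (XX^*)^q)
&=\sum_{a=1}^{\min\{p,q\}}a(1+\gamma^{2a})\binom{2p}{p-a}\binom{2q}{q-a}.
\end{align}
\end{theorem}

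In \cite[(1.6)]{WuYin} the last binomial coefficient of \eqref{eq:adjoint} is
printed with lower index $(p-a)/2$. This is a misprint: the proof there also
arrives at \eqref{eq:adjoint}.

\begin{theorem}\label{thm:real}
If $X$ is a real Gaussian elliptic matrix with parameter $\gamma$, then for all
integers $p,q\ge1$, both $\kappa_2(\Tr X^p,\Tr X^q)$ and
$\kappa_2(\Tr X^p,\Tr(X^*)^q)$ converge, as $N\to\infty$, to
\begin{equation}
\sideset{}{'}\sum_a a\,\gamma^{\frac{p+q}2-a}(1+\gamma^a)
\binom p{\frac{p-a}2}\binom q{\frac{q-a}2},
\end{equation}
and $\kappa_2(\Tr (XX^*)^p,\Tr (XX^*)^q)$ converges to
\begin{equation}
\sum_{a=1}^{\min\{p,q\}}2a(1+\gamma^{2a})\binom{2p}{p-a}\binom{2q}{q-a}.
\end{equation}
\end{theorem}

The third theorem concerns second-order freeness, due to Mingo and Speicher
\cite{MS}, and its real form, due to Redelmeier \cite{Redelmeier}. Both are
recalled in Section~\ref{subsec:free}.

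\begin{theorem}\label{thm:free}
Let $(X_c)_{c\in I}$ be independent $N\times N$ Gaussian elliptic matrices with
fixed parameters $\gamma_c\in[-1,1]$. If they are all complex, they are
asymptotically second-order free. If they are all real, they are asymptotically
real second-order free.
\end{theorem}

The proof in \cite{WuYin} begins with a genus expansion, which leads to the
annular non-crossing pairings of \cite{MingoNica} and needs a separate analysis
in the real case. The formulas then come from a decomposition of these pairings
into spokes and arcs and from Lagrange inversion. Freeness comes from
inclusion--exclusion and a classification of the surviving diagrams. As Wu and
Yin point out, Theorem~\ref{thm:free} also follows from general theorems on
unitarily or orthogonally invariant ensembles \cite{MSS,MingoPopa}. Those
theorems use the Weingarten calculus, and they assume that each ensemble has a
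second-order limit distribution.

The work closest to ours is \cite{MS}. There the covariance of several GUE
matrices, first obtained from the genus expansion, is diagonalized on a cyclic
Fock space. This extends results that Cabanal-Duvillard \cite{CD} proved by
stochastic calculus; see also \cite{KMS}. Our variables $Z_w$ correspond to the
cyclic tensors of \cite{MS}. Since a complex elliptic matrix is a linear
combination of two independent GUE matrices, the complex case of
Proposition~\ref{prop:main} is in substance their result. The GOE and the real
Ginibre ensemble were treated in \cite{Redelmeier} by an expansion that
includes non-orientable surfaces. For functions of one elliptic matrix without
its adjoint, the diagonalization by Chebyshev polynomials appears in
\cite[Proposition~2.8]{OR} (real case) and \cite{FGZ} (complex case).

Integration by parts is also an established route to Gaussian fluctuations
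\cite{Johansson,GMS}, in particular through recursions for joint moments
\cite{PV,Guionnet}. For one Hermitian matrix, it is known that traces of
Chebyshev polynomials are approximate eigenfunctions of the associated
generator \cite{LLW,GM}. For Hermitian matrices such proofs usually need a
priori bounds and the first-order limit beforehand, and then an operator must
be inverted or diagonalized to find the covariance.

Our contribution is to combine these two ideas so that the preliminary steps
disappear. We define the $Z_w$ algebraically and integrate by parts directly in
their joint moments. The large terms cancel exactly. A single induction then
yields the bounds, the first-order limit, the covariance and the vanishing of
higher cumulants, and the real case adds only the terms with a transpose.
No result of random matrix theory or free probability is used.

\subsection{Organization of the paper}
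Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:wick} defines the
variables $Z_w$ and proves the moment recursion. Section~\ref{sec:proof}
deduces the three theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Words}
Let $(X_c)_{c\in I}$ be as in Theorem~\ref{thm:free}, and put
\[
\eps=0\ \text{ in the complex case},\qquad \eps=1\ \text{ in the real case}.
\]
Let $\CA=\mathbb C\langle x_c,x_c^*:c\in I\rangle$. We call $x_c$ and $x_c^*$
the \emph{letters of color $c$}, and write $\CA_c$ for the unital algebra they
generate. A \emph{word} $w$ is a product of $|w|\ge0$ letters. When we take the
trace or an entry of $P\in\CA$, we mean that of the matrix $P(X)$ obtained by
substituting $X_c$ for $x_c$ and $X_c^*$ for $x_c^*$. Let $P\mapsto P^t$ be the
linear map that reverses words and exchanges $x_c$ with $x_c^*$. In the real
case $P^t(X)=P(X)^T$.

Define a symmetric pairing of letters by
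\[
\ip{x_c}{x_c}=\ip{x_c^*}{x_c^*}=\gamma_c,\qquad \ip{x_c}{x_c^*}=1,
\]
and $\ip xy=0$ if $x$ and $y$ have different colors. Extend it to words by
\begin{equation}\label{eq:pairing}
\ip{y_1\cdots y_n}{z_m\cdots z_1}=\delta_{n,m}\prod_{k=1}^n\ip{y_k}{z_k}.
\end{equation}
Let $E_{kl}$ be the matrix units. Definitions~\ref{def:complex}
and~\ref{def:real} and independence give, for all letters $x,y$, the matrix
identity
\begin{equation}\label{eq:cov}
\E[x_{kl}\,y]=\frac1N\big(\ip xy E_{lk}+\eps\ip x{y^t}E_{kl}\big).
\end{equation}

A sum over $w=gyh$ runs over the $|w|$ positions of $w$. Here $y$ is the letter
at that position, and $g,h$ are the possibly empty words before and after it.
As the position varies, each of $yhg$ and $hgy$ runs through the $|w|$
\emph{rotations} of $w$, which we always count with multiplicity.

\subsection{Second-order freeness}\label{subsec:free}
The family $(X_c)$ has a \emph{second-order limit distribution} if the limits
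\[
\varphi_1(P)=\lim_{N\to\infty}\E\tr P,\qquad
\varphi_2(P,Q)=\lim_{N\to\infty}\kappa_2(\Tr P,\Tr Q)
\]
exist for all $P,Q\in\CA$, and $\kappa_r(\Tr P_1,\dots,\Tr P_r)\to0$ for all
$r\ge3$ and $P_j\in\CA$. Then $\varphi_1$ is a unital trace, and $\varphi_2$ is
symmetric, is tracial in each argument, and vanishes when an argument is $1$,
because all this holds for each $N$. Thus $(\CA,\varphi_1,\varphi_2)$ is a
second-order non-commutative probability space.

A sequence $(a_1,\dots,a_p)$ with $a_i\in\CA_{c(i)}$ is \emph{centered} if all
$\varphi_1(a_i)$ vanish. It is \emph{alternating} if $c(i)\ne c(i+1)$ for
$i<p$, and \emph{cyclically alternating} if also $c(p)\ne c(1)$, which forces
$p\ge2$.

\begin{definition}\label{def:free}
The family is \emph{asymptotically second-order free} (for $\eps=0$) or
\emph{asymptotically real second-order free} (for $\eps=1$) if it has a
second-order limit distribution with the following properties.
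\begin{enumerate}[\rm(F1)]
\item $\varphi_1(a_1\cdots a_p)=0$ for every centered alternating sequence.
\item For centered cyclically alternating sequences, with indices modulo $p$,
\[
\varphi_2(a_1\cdots a_p,b_1\cdots b_q)=\delta_{p,q}\sum_{k=1}^p
\Big(\prod_{i=1}^p\varphi_1(a_ib_{k-i})
+\eps\prod_{i=1}^p\varphi_1(a_ib^t_{k+i})\Big).
\]
\item $\varphi_2(a,b)=0$ if $a\in\CA_c$ and $b$ either lies in $\CA_d$ with
$d\ne c$, or is the product of a centered cyclically alternating sequence.
\end{enumerate}
\end{definition}

Condition (F3) covers sequences of length one. It is not listed separately in
\cite{WuYin}, but it is usually required, so we prove it too.

\section{Wick products and limiting covariances}\label{sec:wick}

\subsection{Wick products}

\begin{definition}\label{def:wick}
Let $w=y_1\cdots y_n$ be a word. Choose a set of disjoint pairs of adjacent
positions, possibly empty, and replace each chosen pair $y_ky_{k+1}$ by the
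scalar $-\ip{y_k}{y_{k+1}}$. The \emph{Wick product} $W(w)\in\CA$ is the sum of
the results over all choices. For example,
\[
W(1)=1,\quad W(xy)=xy-\ip xy,\quad W(xyz)=xyz-\ip xy z-\ip yz x.
\]
For nonempty $w$, define the random variable
\begin{equation}\label{eq:Z}
Z_w=\begin{cases}
\Tr W(w),& n=1,2,\\
\Tr W(w)-\ip{y_n}{y_1}\Tr W(y_2\cdots y_{n-1}),& n\ge3.
\end{cases}
\end{equation}
\end{definition}

For $n\ge3$, $Z_w$ is the trace of the \emph{cyclic Wick product}: the same
sum, with the positions $n$ and $1$ also regarded as adjacent.

The polynomial $W(w)$ equals $w$ plus a combination of shorter words in the
same letters. So the $W(w)$ form a basis of $\CA$, and those with letters of
color $c$ only form a basis of $\CA_c$. Define a linear functional $\varphi$ on
$\CA$ by
\[
\varphi(1)=1,\qquad \varphi(W(w))=0\quad\text{for } |w|\ge1.
\]
It will turn out that $\varphi=\varphi_1$.

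The $W(w)$ are the usual free Wick products \cite{EffrosPopa,Anshelevich}, and
the rule that defines them is Euler's rule for continuants. The next lemma is
standard in substance; we prove it from the definition.

\begin{lemma}\label{lem:wick}
Let $u,v,w$ be words and $x,y$ letters.
\begin{enumerate}[\rm(a)]
\item $W(w)^t=W(w^t)$ and $W(ux)W(yv)=W(uxyv)+\ip xy W(u)W(v)$.
\item $\varphi(W(u)W(v))=\ip uv$.
\item For $P\in\CA$ we have $\Tr P=N\varphi(P)+\sum_w\alpha_wZ_w$. The
coefficients $\alpha_w$ do not depend on $N$, and $w$ runs over the nonempty
words of length at most $\deg P$ in the letters of $P$.
\item Regard the entries of all letters as distinct indeterminates, and let
$\partial$ be a derivation of the polynomial algebra they generate, acting
entrywise on matrices. Then, for nonempty $w$,
\[
\partial W(w)=\sum_{w=gyh}W(g)\,(\partial y)\,W(h),\qquad
\partial Z_w=\sum_{w=gyh}\Tr\big(W(hg)\,\partial y\big).
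\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first identity holds because $\ip{y^t}{x^t}=\ip xy$. For the second,
split the sum defining $W(uxyv)$ according to whether the displayed pair $xy$
is chosen.

(b) If $u$ or $v$ is empty, this is the definition of $\varphi$. The general
case follows by induction, since (a) gives
$\varphi(W(ux)W(yv))=\ip xy\varphi(W(u)W(v))$.

(c) Expand $P-\varphi(P)$ in Wick products of nonempty words. By \eqref{eq:Z}
and induction on the length, the trace of each is a combination of the $Z_w$.

(d) Apply the Leibniz rule, and collect the terms in which a given position is
differentiated. They come from the choices of pairs that avoid this position.
On a line, such a choice consists of a choice for $g$ and a choice for $h$. On
a circle with $|w|\ge3$, it is a choice for the word $hg$. For $|w|\le2$ the
formula for $\partial Z_w$ is immediate, as $Z_w-\Tr w$ is constant.
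\end{proof}

\subsection{Limiting covariance via a moment recursion}

Let $\xi_0,\dots,\xi_n$ be complex random variables with centered, jointly
Gaussian real and imaginary parts, and let $f$ be a polynomial. Gaussian
integration by parts states that
\begin{equation}\label{eq:ibp}
\E[\xi_0f(\xi_1,\dots,\xi_n)]
=\sum_{j=1}^n\E[\xi_0\xi_j]\,\E[(\partial_jf)(\xi_1,\dots,\xi_n)].
\end{equation}
To see this, write the $\xi_j$ as linear combinations of independent standard
real Gaussians $\eta$, and use $\E[\eta\psi(\eta)]=\E\psi'(\eta)$. The $\xi_j$
may be linearly dependent.

\begin{proposition}\label{prop:main}
For nonempty words $w,v$, put
\begin{equation}\label{eq:K}
K(w,v)=\sum_{v'\text{ a rotation of }v}
\big(\ip w{v'}+\eps\ip w{(v')^t}\big).
\end{equation}
As $N\to\infty$, each joint moment of the variables $Z_w$ stays bounded,
\[
\kappa_2(Z_w,Z_v)=K(w,v)+O(1/N),
\]
and each joint cumulant of order at least $3$ is $O(1/N)$.
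\end{proposition}

\begin{proof}
Write $w=xu$, where $x$ is a letter. Let $F=Z_{v_1}\cdots Z_{v_r}$ with
$r\ge0$, and let $F_j$ be this product without its $j$-th factor.

\smallskip
\noindent\emph{Step 1: Integration by parts.}
By \eqref{eq:ibp},
\[
\E\big[\Tr(xW(u))F\big]=\sum_{k,l}\E\big[x_{kl}W(u)_{lk}F\big]
=\sum_{k,l}\E\big[\partial_{kl}\big(W(u)_{lk}F\big)\big],
\]
where $\partial_{kl}$ is the derivation that sends each letter $y$ to the
right side of \eqref{eq:cov}. For any matrices $A,B$,
\begin{align*}
\sum_{k,l}(AE_{lk}B)_{lk}&=\Tr A\,\Tr B,&
\sum_{k,l}(AE_{kl}B)_{lk}&=\Tr(AB^T),\\
\sum_{k,l}A_{lk}\Tr(BE_{lk})&=\Tr(AB),&
\sum_{k,l}A_{lk}\Tr(BE_{kl})&=\Tr(AB^T).
\end{align*}
Transposes occur only when $\eps=1$, and then $W(h)^T=W(h^t)$. So
Lemma~\ref{lem:wick}(d) gives
\begin{equation}\label{eq:loop}
\E\big[\Tr(xW(u))F\big]=\E[SF]+\E[MF]+\sum_{j=1}^r\E[C_jF_j],
\end{equation}
where
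\begin{align*}
S&=\frac1N\sum_{u=gyh}\ip xy\Tr W(g)\,\Tr W(h),\\
M&=\eps\sum_{u=gyh}\ip x{y^t}\tr\big(W(g)W(h^t)\big),\\
C_j&=\sum_{v_j=gyh}\Big(\ip xy\tr\big(W(u)W(hg)\big)
+\eps\ip x{y^t}\tr\big(W(u)W((hg)^t)\big)\Big).
\end{align*}

\smallskip
\noindent\emph{Step 2: Cancellation.}
The terms of $S$ in which $g$ or $h$ is empty add up to exactly
$\Tr(xW(u))-Z_w$. Indeed, write $w=y_1\cdots y_n$. For $n=1$ there is no such
term, and for $n=2$ there is the single term $N\ip{y_1}{y_2}$. For $n\ge3$
these terms are
\[
\ip{y_1}{y_2}\Tr W(y_3\cdots y_n)+\ip{y_1}{y_n}\Tr W(y_2\cdots y_{n-1}).
\]
The first equals $\Tr(xW(u))-\Tr W(w)$ by Lemma~\ref{lem:wick}(a), and the
second equals $\Tr W(w)-Z_w$ by \eqref{eq:Z}. Moving these terms to the left
side of \eqref{eq:loop} turns that side into $\E[Z_wF]$.

Now expand every trace remaining in $S$, $M$ and $C_j$ by
Lemma~\ref{lem:wick}(c). What is left of $S$ becomes $1/N$ times a combination
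of products of two $Z$'s, since $\varphi(W(g))=\varphi(W(h))=0$ there. Each of
$M$ and $C_j$ becomes a constant plus $1/N$ times a combination of $Z$'s. Call
the constant of $M$ simply $m(w)$; it does not depend on $N$, and its value
will not matter. By Lemma~\ref{lem:wick}(b) and \eqref{eq:pairing}, the
constant of $C_j$ is
\[
\sum_{v_j=gyh}\big(\ip{xu}{hgy}+\eps\ip{xu}{(yhg)^t}\big)=K(w,v_j).
\]
We have proved that
\begin{equation}\label{eq:recursion}
\E[Z_wF]=m(w)\,\E F+\sum_{j=1}^rK(w,v_j)\,\E F_j+\frac RN.
\end{equation}
Here $R$ is a linear combination, with coefficients independent of $N$, of
joint moments of $Z$'s whose words have total length at most
$|w|+|v_1|+\dots+|v_r|-2$.

\smallskip
\noindent\emph{Step 3: Induction.}
Every moment on the right of \eqref{eq:recursion} has smaller total length than
the moment on the left. By induction, starting from $\E1=1$, all joint moments
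are bounded, and so $R/N=O(1/N)$. Iterating \eqref{eq:recursion} gives
\[
\E[Z_{w_1}\cdots Z_{w_r}]
=\sum_\pi\ \prod_{\{i\}\in\pi}m(w_i)\prod_{\{i<j\}\in\pi}K(w_i,w_j)+O(1/N),
\]
where $\pi$ runs over the partitions of $\{1,\dots,r\}$ into singletons and
pairs. The sum is the moment-cumulant formula for the cumulants
$m,K,0,0,\dots$. Since cumulants are fixed polynomials in the moments, the
proposition follows.
\end{proof}

\section{Proof of main results}\label{sec:proof}

\subsection{Proof of Theorems~\ref{thm:complex} and~\ref{thm:real}}

It remains to expand the traces in the variables $Z_w$. This is the classical
expansion of a power in Chebyshev polynomials.

\begin{lemma}\label{lem:binomial}
Let $x,y$ be letters, let $\lambda=\ip xy$, and let $e_k=xyxy\cdots$ be the
alternating word of length $k$. If $x=y$ or $n$ is even, then, up to an
additive deterministic term,
\[
\Tr e_n=\sum_{\substack{1\le a\le n\\ n-a\text{ even}}}
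\lambda^{\frac{n-a}2}\binom n{\frac{n-a}2}Z_{e_a}.
\]
\end{lemma}

\begin{proof}
Let $U_k(s)$ be the polynomial obtained from $W(e_k)$ by replacing every letter
by $s$, and put $U_{-1}=0$. Lemma~\ref{lem:wick}(a) gives
$U_k=sU_{k-1}-\lambda U_{k-2}$ for $k\ge1$. The polynomials
$T_a=U_a-\lambda U_{a-2}$ satisfy the same recurrence, with $T_1=s$ and
$T_2=s^2-2\lambda$. Hence $T_a(z+\lambda/z)=z^a+(\lambda/z)^a$, and the
binomial theorem for $(z+\lambda/z)^n$ reads
\begin{equation}\label{eq:binomial}
s^n=\text{const}+\sum_{\substack{1\le a\le n\\ n-a\text{ even}}}
\lambda^{\frac{n-a}2}\binom n{\frac{n-a}2}T_a(s).
\end{equation}

Let $L$ be the linear map $s^k\mapsto\Tr e_k$. Removing $j$ disjoint adjacent
pairs from $e_k$ always leaves $e_{k-2j}$, so $\Tr W(e_k)=L(U_k)$. Removing the
first and last letters of $e_a$ leaves $e_{a-2}$ with $x$ and $y$ exchanged.
This exchange does not change $\Tr e_k$ if $x=y$ or $k$ is even. So for each
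$a$ in the sum, \eqref{eq:Z} gives $Z_{e_a}=L(T_a)$, except that
$Z_{e_2}=L(T_2)+\lambda N$. Now apply $L$ to \eqref{eq:binomial}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:complex} and~\ref{thm:real}]
There is one color, with letters $x$ and $x^*$. By \eqref{eq:K}, $K$ vanishes
on words of different lengths, and
\begin{gather*}
K(x^a,x^a)=a(\gamma^a+\eps),\qquad K(x^a,(x^*)^a)=a(1+\eps\gamma^a),\\
K\big((xx^*)^a,(xx^*)^a\big)=(1+\eps)\,a\,(1+\gamma^{2a}).
\end{gather*}
For the last value, note that the rotations of $(xx^*)^a$ are $(xx^*)^a$ and
$(x^*x)^a$, each occurring $a$ times. Both are fixed by $t$, and their pairings
with $(xx^*)^a$ are $1$ and $\gamma^{2a}$, respectively.

Apply Lemma~\ref{lem:binomial} with $\lambda=\gamma$ to the powers of $x$ and
of $x^*$, and with $\lambda=1$ to the powers of $xx^*$. By
Proposition~\ref{prop:main} and bilinearity,
\begin{align*}
\kappa_2(\Tr x^p,\Tr y^q)&\to\sideset{}{'}\sum_a\gamma^{\frac{p+q}2-a}
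\binom p{\frac{p-a}2}\binom q{\frac{q-a}2}K(x^a,y^a),\\
\kappa_2\big(\Tr(xx^*)^p,\Tr(xx^*)^q\big)&\to\sum_{a=1}^{\min\{p,q\}}
\binom{2p}{p-a}\binom{2q}{q-a}K\big((xx^*)^a,(xx^*)^a\big),
\end{align*}
where $y\in\{x,x^*\}$. Taking $\eps=0$ gives Theorem~\ref{thm:complex}, and
taking $\eps=1$ gives Theorem~\ref{thm:real}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
\emph{Second-order limit distribution.}
By Lemma~\ref{lem:wick}(c), Proposition~\ref{prop:main} and multilinearity,
$\E\tr P=\varphi(P)+O(1/N)$, covariances of traces converge, and higher
cumulants of traces tend to $0$. So the limit distribution exists and
$\varphi_1=\varphi$.

In particular, the centered elements of $\CA_c$ are spanned by the $W(u)$ with
$u$ a nonempty word of color $c$. By multilinearity we may assume in
(F1)--(F3) that $a_i=W(u_i)$ and $b_j=W(v_j)$, where each $u_i$ and $v_j$ is a
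nonempty word of one color. Put $w=u_1\cdots u_p$ and $v=v_1\cdots v_q$.

\smallskip
\noindent\emph{Condition \textup{(F1)}.}
Letters of different colors pair to zero. So for an alternating sequence,
Lemma~\ref{lem:wick}(a) gives $a_1\cdots a_p=W(w)$, and $\varphi(W(w))=0$.

\smallskip
\noindent\emph{Condition \textup{(F2)}.}
Now the first and last letters of $w$ also have different colors, so
$\Tr(a_1\cdots a_p)=Z_w$ by \eqref{eq:Z}. Likewise $\Tr(b_1\cdots b_q)=Z_v$.
Hence
\[
\varphi_2(a_1\cdots a_p,b_1\cdots b_q)=K(w,v).
\]
A rotation $v'$ can contribute to \eqref{eq:K} only if its sequence of colors
is that of $w$, read backwards or forwards. In that case the first and last
letters of $v'$ have different colors, so $v'$ begins at the start of some
$v_k$. The maximal runs of one color in $w$ and in $v'$ are then the $u_i$ and
the $v_j$, and they must correspond. Thus $K(w,v)=0$ unless $p=q$. For $p=q$,
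\[
\ip w{v_kv_{k+1}\cdots v_{k-1}}=\prod_{i=1}^p\ip{u_i}{v_{k-i}},\qquad
\ip w{(v_{k+1}\cdots v_{k+p})^t}=\prod_{i=1}^p\ip{u_i}{v_{k+i}^t}.
\]
Indeed, in each identity both sides vanish unless corresponding runs have equal
lengths, and then the identity is \eqref{eq:pairing}. By
Lemma~\ref{lem:wick}(a) and (b), $\ip{u_i}{v_j}=\varphi(a_ib_j)$ and
$\ip{u_i}{v_j^t}=\varphi(a_ib_j^t)$. Summing over $k$ gives (F2).

\smallskip
\noindent\emph{Condition \textup{(F3)}.}
By Lemma~\ref{lem:wick}(c), $\Tr a-N\varphi(a)$ is a combination of variables
$Z_g$ with $g$ of color $c$. In both cases of (F3), $\Tr b-N\varphi(b)$ is a
combination of variables $Z_h$ in which $h$ contains a letter of another color.
For such words $K(g,h)=0$.
\end{proof}

\begin{remark}
In \cite[Definitions~2.15 and~2.16]{WuYin}, condition (F2) is also stated for
matrices that are centered at each $N$, that is, with $a_i-\E\tr a_i$ and
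$b_j-\E\tr b_j$ in place of $a_i$ and $b_j$. The subtracted scalars are
$O(1/N)$ and covariances of traces are bounded, so the limits are the same.
\end{remark}

\end{document}
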